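# Adam's Stabilizer Decides Length Generalization in Forgetting Attention for All Learning-Rate Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that learns to return the latest value of a key on short sequences may fail when that value lies further back. Recent work proved that the outcome depends on the optimizer in a two-layer attention model with learned forgetting. For a specially constructed hierarchy of learning rates and exactly orthogonal embeddings, gradient descent (GD) stops two records beyond the largest training lag $R$. Adam with zero scalar stabilizers instead reaches a lag proportional to its cumulative learning rate $S$. We prove the separation for all positive learning-rate multipliers and from Gaussian initialization, given small base steps and large width. GD, SGD with any fixed batch size, and Adam with any fixed positive stabilizers converge to the same predictor, uniformly over all inputs. It returns the correct value through lag $R+2$ and copies the newest value at every larger lag. Removing Adam's stabilizer from only the four matching and binding scalars gives a sharp retrieval threshold of order $S^2/\log\log S$. This is within a factor $\log\log S$ of the largest range available to Adam with bounded embeddings.

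## 1 Introduction

Transformers are often evaluated on inputs longer than those seen in training. Their success, called *length generalization*, depends on architecture and training (Anil et al., 2022). Recency biases such as ALiBi (Press et al., 2022) and forget gates (Lin et al., 2025) can help, but they also discount distant information that a task may need.

Latest-value retrieval isolates this conflict. The input assigns values to keys, possibly several times, and the query asks for the last value assigned to one key. Forgetting must be strong enough to suppress earlier assignments and weak enough to preserve the target behind later records.

Anonymous (2026, Theorem 2) showed that optimizers resolve the conflict differently. There exist per-group learning-rate multipliers for which, from orthogonal initialization, GD retrieves exactly through lag $R+2$. With the same multipliers, Adam with zero scalar stabilizers retrieves through lag $cS$. The multipliers must make binding fast, recency slow, and the decoder slower still. That work leaves three cases open: GD from Gaussian initialization, ordinary minibatch training, and Adam with a positive decoder stabilizer.

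**Architecture.** We use the model and data of Anonymous (2026) unchanged. One attention layer binds each value to its key, and a second layer selects a value by key and age. The embeddings, both forget gates, a matching gain, and the decoder are trained together.

**Our contribution.** Theorem 1 holds for every choice of positive multipliers and for both Gaussian and orthogonal initialization.

- **One cutoff for GD, SGD, and standard Adam.** The boundary $R+2$ holds for SGD with any batch size, including one, and with constant steps or momentum. It also holds for Adam with arbitrary positive stabilizers and a large enough fixed batch. The earlier SGD result required exact averages over all key pairs and batches of order $t^2\log t$. We also identify the limiting prediction on every input.
- **A nearly quadratic range.** With zero stabilizers on the four matching and binding scalars and positive stabilizers elsewhere, Adam retrieves to a lag of order $S^2/\log\log S$. A positive decoder stabilizer is therefore compatible with an unbounded range, whereas positive stabilizers on all parameters are not.
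- **Sharp thresholds under more schedules.** For the nearly quadratic range, and for the linear range of the earlier protocol, we prove success below the threshold and failure above it. Our schedules give ranges $t^{b}$ after $t$ updates for every $b<1$. The earlier guarantees reach only $b<1/3$.

### 1.1 Related work

**Forgetting and learned retrieval.** The closest work is Anonymous (2026), and we reuse several of its ideas. These are the odds formulas, the geometric retrieval bound, the matching inequality at zero margin, the symmetric Gram reduction with its logarithmic balance, and the control of Adam's tables through large width and an integrable gradient tail. We prove the versions we need. Our additions are a global analysis without separated time scales, stability under asymmetry and sampling noise, and the analysis of positive and mixed stabilizers. Tong et al. (2026) study how gating affects the acquisition of retrieval in state space models.

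**Length generalization.** Huang et al. (2025) characterize length generalization for an idealized learner. Singh et al. (2026) connect it to positional encodings through implicit bias, and Kamber & Parhi (2026) study the effect of large learning rates. Our results concern small steps and the choice of update rule.

**Implicit bias.** On separable linear problems, the Euclidean margin bias of GD persists for constant-step SGD (Nacson et al., 2019), for momentum, and for deterministic Adam with a positive stabilizer (Wang et al., 2022). With a zero stabilizer, Adam favors the $\ell_\infty$ margin (Zhang et al., 2024). Fan & Szepesvári (2026) quantify the passage between these behaviors, and Gronich & Vardi (2026) study how the schedule affects Adam on homogeneous models. These results suggest a role for the stabilizer, but they do not apply here because the predictor is not homogeneous. Our proofs also use layer-balance conservation laws (Du et al., 2018) and the ODE method of stochastic approximation (Benaïm, 1999).

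## 2 The retrieval task and the model

### 2.1 Inputs, training population, and test error

Fix $n\ge2$ keys. An input is $X=((a_1,v_1),\dots,(a_L,v_L);?a)$, where $v_i\in\{\pm1\}$ and the query key $a$ occurs at least once. The *target* is the last record with key $a$. Its value is the answer $y(X)$. Its *lag* $r(X)$ is its position counted from the end, so the newest record has lag one.

Fix $R\ge2$ and $J\ge1$. Training uses three families of rows, where exponents denote repetition:

$$
\begin{aligned}
&\text{calibration:}&&((a,+1);?a),\\
&\text{recall }(C,\ell):&&((a,+1),(b,-1)^{\ell-1};?a),&&2\le\ell\le R,\\
&\text{overwrite }(O,j):&&((a,-1)^2,(b,-1)^j,(a,+1);?a),&&1\le j\le J.
\end{aligned}
$$

The pair $a\ne b$ is uniform, and all values are negated with probability $1/2$. Calibration has mass $\kappa$, and each other row type $i$ has mass $\pi_i$. All recall types have the same mass $\Gamma$. Put $\Omega=\pi_{O,1}$ and $\omega_O=\sum_j\pi_{O,j}$. The training loss and the test error are

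$$
F(\theta)=\mathbb E[-\log P_\theta(y(X)\mid X)],\qquad
\mathcal E_\theta(r)=\sup_{X:\,r(X)\le r}\bigl(1-P_\theta(y(X)\mid X)\bigr).
$$

The supremum places no bound on the input length.

### 2.2 The two-layer model

The parameters are two tables $Q,K\in\mathbb R^{n\times d}$, stacked as $W\in\mathbb R^{2n\times d}$, and six scalars $q,p,u,v,x,w$. Let $\sigma$ be the sigmoid. For constants $c_0>0$ and $D\in\mathbb R$, the matching gain, binding leakage, and recency penalty are

$$
m=c_0qp,\qquad \rho=\sigma\bigl(D-2\operatorname{softplus}(uv)\bigr),\qquad h=\operatorname{softplus}(x).
$$

The first layer forms $z_1=K_{a_1}$ and $z_i=(1-\rho)K_{a_i}+\rho K_{a_{i-1}}$ for $i\ge2$. The second layer computes the softmax average $\widehat v$ of the values under the scores $m\langle Q_a,z_i\rangle-(L-i+1)h$. The output is $P_\theta(y\mid X)=\sigma(yw\widehat v)$.

For $a\ne b$, define the *gap* $\Delta_{ab}=\langle Q_a,K_a-K_b\rangle$ and the *margin* $M_{ab}=m\Delta_{ab}$. Write $M_-$ and $M_+$ for the smallest and largest margins.

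## 3 Stabilizer-dependent retrieval ranges

### 3.1 Initialization, updates, and data assumptions

We keep the assumptions of Anonymous (2026) on the data and the initial scalars:

$$
\kappa>\tfrac12,\quad \Omega>0,\quad \Gamma>\tfrac{16}{27}e^D\omega_O,\qquad
q_0=p_0>0,\quad u_0=v_0>0,\quad x_0\in\mathbb R,\quad w_0=0. \tag{1}
$$

Fix $s_0>0$. Call $W_0$ *$\delta$-regular* if $\|W_0W_0^\top-s_0I\|_F\le\delta$ and every entry has magnitude at most $\delta$. For independent $N(0,s_0/d)$ entries, the expected squared Gram error and the expected sum of fourth powers of the entries are both $O(1/d)$. The same holds for a Haar orthogonal frame scaled by $\sqrt{s_0}$. By Markov's inequality, both initializations are $\delta$-regular with probability tending to one as $d\to\infty$.

Let $G_t$ be the average gradient of $B$ fresh independent examples, where $B=\infty$ means the population gradient. For $\beta_1,\beta_2\in[0,1)$, the bias-corrected moments are

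$$
\bar G_t=\sum_{k=0}^t\gamma^{(1)}_{t,k}G_{t-k},\qquad
\bar V_t=\sum_{k=0}^t\gamma^{(2)}_{t,k}G_{t-k}^2,\qquad
\gamma^{(j)}_{t,k}=\frac{(1-\beta_j)\beta_j^k}{1-\beta_j^{t+1}}.
$$

Coordinate $i$ is updated by

$$
\text{SGD: }\ \theta_{t+1,i}=\theta_{t,i}-\eta_t\alpha_i\bar G_{t,i},\qquad
\text{Adam: }\ \theta_{t+1,i}=\theta_{t,i}-\eta_t\alpha_i\frac{\bar G_{t,i}}{\sqrt{\bar V_{t,i}}+\epsilon_i},
$$

with $0/0=0$. GD is SGD with $B=\infty$ and $\beta_1=0$. The base steps $\eta_t>0$ are deterministic, and $S_t=\sum_{s<t}\eta_s\to\infty$.

The multipliers $\alpha_i$ and stabilizers $\epsilon_i$ are shared within the five groups $(q,p)$, $(u,v)$, $x$, $w$, and $W$. We index these groups by $m,g,x,w,W$. Both updates preserve $q=p$ and $u=v$. The *effective multiplier* is $\lambda_i=\alpha_i$ for SGD, and $\lambda_i=\alpha_i/\epsilon_i$ for Adam when $\epsilon_i>0$.

### 3.2 Main results

Define the truncated retrieval rule

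$$
y^\dagger(X)=\begin{cases}y(X),&r(X)\le R+2,\\ v_L,&r(X)\ge R+3.\end{cases}
$$

**Theorem 1 (All multipliers and approximately orthogonal tables).** *Assume (1). Fix $s_0>0$, $\zeta\in(0,1)$, arbitrary positive multipliers, the moment parameters, and the stabilizers. There is $\delta>0$ such that the following hold for every width and every $\delta$-regular $W_0$.*

*(a) Let $\sup_t\eta_t\le\delta$. Run SGD with any $B\ge1$, or Adam with all stabilizers positive and $B\ge1/\delta$. With probability at least $1-\zeta$, the table norms diverge, $h_t=\log\log S_t+O(1)$, and every pair $a\neq b$ satisfies*

$$
M_{ab,t}-(R+1)h_t-\tfrac32\log M_{ab,t}\longrightarrow
C_*:=\log\frac{2\Gamma\sqrt{c_0\lambda_m\lambda_W/(n-1)}}{(R+1)\lambda_x\Omega}. \tag{2}
$$

*On the same event,*

$$
\sup_X\bigl(1-P_{\theta_t}(y^\dagger(X)\mid X)\bigr)\longrightarrow0. \tag{3}
$$

*In particular, $\mathcal E_{\theta_t}(R+2)\to0$ and $\mathcal E_{\theta_t}(R+3)\to1$.*

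*(b) Let $\eta_t(1+S_t)$ be bounded by $\delta$ and tend to zero. Run full-batch Adam with $\beta_1^2<\beta_2$, $\epsilon_m=\epsilon_g=0$, and $\epsilon_W>0$. Suppose that either $\epsilon_x=0$ or $\epsilon_x,\epsilon_w>0$. Then the tables converge, all limiting gaps are positive, and $M_{-,t}/S_t^2\to\mu$ for some $\mu\in[\delta,2\alpha_g^2]$. Put*

$$
r_t=\begin{cases}\mu S_t/\alpha_x,&\epsilon_x=0,\\[2pt] \mu S_t^2/\log\log S_t,&\epsilon_x,\epsilon_w>0.\end{cases} \tag{4}
$$

*For all $0<c<1<c'$, we have $\mathcal E_{\theta_t}(\lfloor cr_t\rfloor)\to0$ and $\mathcal E_{\theta_t}(\lceil c'r_t\rceil)\to1$.*

Part (a) allows constant steps. Both parts allow $\eta_t=\eta^*(t+1)^{-\gamma}$ with $\gamma\in(1/2,1]$ and small $\eta^*$. Thus all three ranges occur from one Gaussian draw, with one schedule and any one set of multipliers. For $\gamma<1$, the second range in (4) has order $t^{2-2\gamma}/\log\log t$.

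The proof of (b) also gives $u_t/S_t\to\alpha_g$, and it gives $q_t/S_t\to\alpha_m$ whenever $\mu<2\alpha_g^2$. Slow binding can reduce the constant $\mu$, but it does not change the order of the range.

**Remark 2 (A quadratic ceiling).** Suppose $\mathcal E_\theta(r)<1/2$ for some $r\ge3$. A one-record input forces $w>0$. A target preceded by $k$ opposite-valued copies of its key forces $\sum_{j\le k}e^{-jh}<1$ for every $k$, so $h\ge\log2$. A recall input of lag $r$ forces $M_->(r-1)h$. Adam with $\beta_1^2<\beta_2$ has $m_t=O(S_t^2)$ by Lemma 6(b). Hence any such run with bounded tables has range $O(S_t^2)$.

## 4 Why the stabilizers select different ranges: proof sketches

**From margins to retrieval.** Once leakage is negligible and $h,w\to\infty$, retrieval at lag $r$ is decided by $M_--(r-1)h$. The task is therefore to compare the growth of the margins with that of $h$.

**The reference path converges for all multipliers.** Over a bounded interval of $S$, training follows a continuous path on which all key pairs have the same margin $M$. We show successively that this path has $\rho\to0$, $\rho M\to0$, $M\to\infty$, and $h\to\infty$. If $M$ falls far below $(R+1)h$, some recall row dominates every overwrite row and reduces the deficit. These steps use only signs and integrability, so the multipliers need no ordering. Positive-stabilizer Adam is covered because its deviation from gradient flow is bounded by the decrease of the loss.

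**Asymmetry and noise decay.** When the margins are large and differ by $O(1)$, the conservation laws determine the table geometry to leading order. After a change of time, the vector $f$ of deviations from (2) satisfies

$$
f'=\mathcal A_0(e^{-f}-\mathbf 1)+o(1)
$$

for a positive definite matrix $\mathcal A_0$. The function $\sum_{a\ne b}(e^{-f_{ab}}-1+f_{ab})$ is a Lyapunov function for this equation. Every single-example gradient is $O(S^{-0.9})$, so the accumulated sampling noise converges without batch growth.

**Normalizing only the factors gives the longest range.** With zero stabilizers, $q$ and $u$ grow linearly and the margins grow quadratically. If $x$ is normalized as well, then $h$ grows linearly. Positive stabilizers on $x$ and $w$ instead leave $h$ at the gradient-descent scale $\log\log S$. Dividing the margin by $h$ gives (4).

## 5 Discussion

In this model, the placement of Adam's stabilizers determines the order of the retrieval range, while the multipliers affect only constants. The results are asymptotic, and we give no explicit bound on $\delta$. Since $h_t$ grows like $\log\log S_t$ in part (a), the cutoff may appear far beyond a practical training budget. We do not treat small-batch Adam, narrow embeddings, or stabilizer patterns outside Theorem 1.

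## Organization of the appendices

Appendix A converts margins into predictions. Appendix B collects gradient and moment estimates, and Appendix C compares training with a reference path on bounded intervals. Appendices D and E prove the two parts of Theorem 1.

All parameter vectors satisfy $q=p$ and $u=v$. Unmarked norms are Euclidean or Frobenius. The positive constants $c,C$ may change between lines, but they never depend on the width, $\delta$, the batch size, the schedule, or the current time. We assume $\delta\le1$ and write $\varsigma_t=1+S_t$.

## A Uniform retrieval bounds

Part (a) below is a version of Proposition 6 of Anonymous (2026).

**Proposition 3 (Success and failure).** *Consider a sequence of parameters with $M_-\ge0$, $h,w\to\infty$, and $\rho M_+\to0$. Let $r\ge3$ vary along the sequence.*

*(a) If $M_--(r-1)h\to\infty$, then $\mathcal E_\theta(r)\to0$.*

*(b) If $(r-1)h-M_-\to\infty$, then $\mathcal E_\theta(r)\to1$.*

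*(c) If $(r-1)h-M_+\to\infty$ and $h-(M_+-M_-)\to\infty$, then $P_\theta(v_L\mid X)\to1$ uniformly over inputs of lag at least $r$.*

*Proof.* Set $M_{aa}=0$. Up to a common constant and an error of at most $\rho M_+$, record $i$ has score $-M_{aa_i}-(L-i+1)h$. Put $E_0=e^{2\rho M_+}/(1-e^{-h})$, which tends to one.

In (a), the total attention on other records, divided by the attention on the target, is at most $E_0(e^{-h}+e^{-M_-+(r-1)h})$. In (c), the newest record does not carry the query key. Summing separately over records with and without that key bounds the corresponding ratio for the newest record by $E_0(e^{M_+-(r-1)h}+e^{M_+-M_--h})$. Both ratios vanish uniformly, and $w\to\infty$ gives the two claims.

For (b), take a recall input of lag $r$ whose key pair attains $M_-$. The attention on the target vanishes, and all other values are wrong. ∎

## B Technical tools: population gradients and moments

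### B.1 Odds and row pressures

For a training row with margin $M$, let $T$ be the total attention on non-target records divided by the attention on the target. Reading off the scores gives

$$
\begin{aligned}
T_{O,j}&=e^{M\rho}\bigl(e^{-(j+1)h}+e^{-(j+2)h}\bigr)+e^{-M(1-2\rho)-jh}+e^{-M(1-\rho)}\sum_{k=1}^{j-1}e^{-kh},\\
T_{C,\ell}&=e^{-M(1-\rho)+h}+e^{-M}\sum_{k=2}^{\ell-1}e^{kh}.
\end{aligned} \tag{5}
$$

We call the terms containing $e^{M\rho}$ *stale*, since they come from the two earlier assignments of the query key. With $s(T)=(1-T)/(1+T)$ and $N=n(n-1)$,

$$
F=\frac1N\sum_{a\ne b}\Phi(M_{ab},\rho,h,w),\qquad
\Phi=\kappa\operatorname{softplus}(-w)+\sum_i\pi_i\operatorname{softplus}(-ws(T_i)).
$$

Subscripts on $F$ and $\Phi$ denote partial derivatives. The *pressure* of row type $i$ is the derivative of $\Phi$ with respect to $\log T_i$:

$$
U_i=2\pi_iw\,\sigma(-ws(T_i))\,\varphi(T_i),\qquad \varphi(T)=\frac{T}{(1+T)^2}.
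$$

Put $Y=\sum_jU_{O,j}$, $Z=\sum_\ell U_{C,\ell}$, and $U=Y+Z$.

**Lemma 4 (Pressure inequalities).** *Let $w>0$.*

*(a) $-\Phi_M\ge(1-\rho)Z-\rho Y$, $\ |\Phi_M|\le U$, and $\ Y-(R-1)Z\le-\Phi_h\le(J+2)Y-Z$.*

*(b) If $M\ge0$, then $M(Y+e^{-Rh}Z/R)\le\Phi_\rho\le2MU$.*

*(c) If $T_i\le T_{i'}$ and $\pi_{i'}>0$, then $U_i\le CU_{i'}\varphi(T_i)/\varphi(T_{i'})$.*

*(d) $\kappa-\sigma(w)\le-\Phi_w\le CU/(w\varphi(T_{O,1}))$.*

*(e) If $M\ge0$ and $e^{-M}\ge8\rho$, then $-\Phi_M\ge e^{-M}U/12$.*

*(f) There is $M_1>0$ such that $-\Phi_M>0$ whenever $|M|\le M_1$ and $\Phi\le\log2$.*

*Proof.* Each derivative of $\log T_i$ is a weighted average of the derivatives of the exponents in (5). This gives (a) and (b). For the lower bound in (b), note that the first recall term is at least $e^{-Rh}T_{C,\ell}/R$. Part (c) holds because $\sigma(-ws(T))$ increases with $T$.

For (d), write $-\Phi_w=\kappa\sigma(-w)+\sum_i\pi_is(T_i)\sigma(-ws(T_i))$. The sum is at least $-(1-\kappa)\sigma(w)$, which gives the lower bound. For the upper bound, rows with $T_i\ge1$ contribute nothing positive. Calibration and rows with $T_i\le T_{O,1}$ together contribute at most
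$\sigma(-ws(T_{O,1}))=U_{O,1}/(2\Omega w\varphi(T_{O,1}))$.
Every remaining row has $\varphi(T_i)\ge\varphi(T_{O,1})$ and contributes at most $U_i/(2w\varphi(T_i))$.

For (e), split an overwrite odds into its stale part $T'$ and the remainder $T''$. By (5), $T''\ge e^{-M}T'/2$. Hence

$$
-\partial_MT_{O,j}\ge T''/2-\rho T'\ge T''/4\ge e^{-M}T_{O,j}/12.
$$

The recall rows satisfy $-\partial_M\log T_{C,\ell}\ge1-\rho\ge7/8$.

For (f), put $y=e^{-h}$. At $M=0$ we have $T_{C,2}=1/y$ and $T_{O,j}\le y/(1-y)$. If $y\le1/2$, then $\varphi(T_{O,j})/\varphi(T_{C,2})\le(1-y)(1+y)^2\le32/27$. If $y\ge1/2$, this ratio is at most $(1/4)/(2/9)<32/27$. Since $|\partial_M\log\varphi(T_i)|\le1$, the ratio is at most $\frac{32}{27}e^{2|M|}$ for general $M$.

Next, $ws(T_{C,2})\le C|M|$ for small $|M|$. This is immediate if $T_{C,2}\ge1$. Otherwise $h<|M|$, so $T_{O,1}\ge2$ and $\Omega w/3\le\Phi\le\log2$, while $s(T_{C,2})\le|M|/2$. Finally, $uv\ge0$ gives $\rho/(1-\rho)\le e^D/4$. Therefore

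$$
\frac{\rho Y}{(1-\rho)Z}\le\frac{e^D}{4}\cdot\frac{32\,\omega_Oe^{2|M|}}{27\,\Gamma\,\sigma(-C|M|)}.
$$

By (1), the right side is below one for small $|M|$. Apply (a). ∎

**Lemma 5 (Late gradients).** *Put $\Theta=M-(R+1)h$ and $\mathcal K=2we^{-w-2h}$. Suppose $h,w\to\infty$, $we^{-2h}\to0$, $\rho M\to0$, and $\Theta$ is bounded below. Then*

$$
\begin{aligned}
-\Phi_M&=\mathcal K\bigl[(\Gamma+o(1))e^{-\Theta}+O(\rho)\bigr],&
-\Phi_w&=(1+o(1))e^{-w},\\
-\Phi_h&=\mathcal K\bigl[2\Omega+o(1)+O(e^{-\Theta})\bigr],&
\Phi_\rho&\ge cM\mathcal K.
\end{aligned}
$$

*Proof.* All odds are $O(e^{-2h})$, so $wT_i\to0$. Thus $\sigma(-ws(T_i))\sim e^{-w}$, and each row loss has derivative $(1+o(1))2we^{-w}$ in its odds. The dominant stale term is $(1+o(1))e^{-2h}$, in row $(O,1)$. The dominant non-stale term is $(1+o(1))e^{-\Theta-2h}$, in row $(C,R)$. Differentiating (5) gives the formulas. ∎

### B.2 Moment estimates

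Estimates like part (c) below appear in Zhang et al. (2024) and Anonymous (2026). We need a version that allows the gradient to change sign.

**Lemma 6 (Moments).**

*(a) If $\|G_s\|\le C\varsigma_s^{-b}$ for all $s\le t$, with $b\ge0$ fixed, then $\|\bar G_t\|$ and $\max_i\sqrt{\bar V_{t,i}}$ are $O(\varsigma_t^{-b})$.*

*(b) If $\beta_1^2<\beta_2$, then $|\bar G_{t,i}|\le C_\beta\sqrt{\bar V_{t,i}}$, where $C_\beta^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$.*

*(c) Consider one coordinate on an interval of indices starting at $t_0$. Suppose positive numbers $\mathcal B_t$ satisfy $|G_t|\le\mathcal B_t$ and $|G_{t+1}-G_t|+|\mathcal B_{t+1}-\mathcal B_t|\le\varepsilon_t\mathcal B_t$. Put*

$$
e_t=|\bar G_t-G_t|/\mathcal B_t+|\bar V_t-G_t^2|/\mathcal B_t^2.
$$

*If $\sup_t\varepsilon_t$ is small enough, then $e_t\le e_{t_0}+C\sup_s\varepsilon_s$. If also the interval is infinite and $\varepsilon_t\to0$, then $e_t\to0$.*

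*Proof.* We have $(1-\beta_j)\beta_j^k\le\gamma^{(j)}_{t,k}\le\beta_j^k$ and $\varsigma_t\le(1+k)\varsigma_{t-k}$. Summation gives (a), and Cauchy–Schwarz gives (b).

For (c), $\bar G_{t+1}$ is a convex combination of $\bar G_t$ and $G_{t+1}$ with weight at most $\beta_1$ on the former. The analogous statement holds for $\bar V$. Hence $e_{t+1}\le\max(\beta_1,\beta_2)(1+C\varepsilon_t)e_t+C\varepsilon_t$, which proves both claims. ∎

## C Reference paths and finite comparison

### C.1 The symmetric equations

Let $\mathsf P=I-\mathbf 1\mathbf 1^\top/n$, and let $\mathbf e_a$ denote the standard basis vectors. For $z\in\mathbb R^N$, put $\mathcal C_z=\sum_{a\ne b}z_{ab}\mathbf e_a(\mathbf e_a-\mathbf e_b)^\top$. Write $\mathcal C$ for this matrix at $z_{ab}=-\Phi_M(M_{ab})/N$. Then

$$
-\nabla_QF=m\mathcal CK,\qquad-\nabla_KF=m\mathcal C^\top Q,\qquad\mathcal C\mathsf P=\mathcal C. \tag{6}
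$$

Call $\mathsf y=(WW^\top,q,u,x,w)$ the *summary* of $\theta$. Its dimension does not depend on $d$. Dots denote derivatives in $S$.

Under $\dot W=-\lambda_W\nabla_WF$, equation (6) gives a closed smooth equation for $WW^\top$, driven by the scalars. For any continuous scalar input, substitution shows that its unique solution from $s_0I$ is

$$
\begin{gathered}
QQ^\top=KK^\top=A\mathsf P+s_0(I-\mathsf P),\qquad QK^\top=\Delta\mathsf P,\\
\dot\Delta=-\frac{2\lambda_W}{n-1}mA\Phi_M,\qquad
\dot A=-\frac{2\lambda_W}{n-1}m\Delta\Phi_M,\qquad A^2-\Delta^2=s_0^2.
\end{gathered} \tag{7}
$$

Here $A(0)=s_0$, $\Delta(0)=0$, and the common margin is $M=m\Delta$. At such a state,

$$
F_q=c_0q\Delta\Phi_M,\quad F_u=-2u\sigma(u^2)\rho(1-\rho)\Phi_\rho,\quad F_x=\sigma(x)\Phi_h,\quad F_w=\Phi_w.
$$

A *reference path* is a locally Lipschitz solution of (7), started at the scalars in (1), whose scalars obey

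$$
\dot\theta_i=-\frac{\lambda_iF_i}{1+\nu_i|F_i|}. \tag{8}
$$

Here $\nu_i=0$ for SGD and $\nu_i=1/\epsilon_i$ for Adam. For a scalar with zero stabilizer, we replace (8) by two conditions: $|\dot\theta_i|\le C_\beta\alpha_i$, and $\dot\theta_i=-\alpha_i\operatorname{sign}F_i$ wherever $F_i\ne0$.

Every reference path satisfies, almost everywhere,

$$
-\dot\Phi=\frac{2\lambda_W}{n-1}m^2A\Phi_M^2+\sum_{\text{six scalars}}|F_i\dot\theta_i|. \tag{9}
$$

Thus $\Phi\le\log2$. The squared speeds of $\sqrt A$ and of the scalars obeying (8) are at most $C(-\dot\Phi)$. Consequently $\|\theta(S)\|\le C(1+S)$. In the setting of Theorem 1(a), the field is locally Lipschitz, so the reference path is unique and exists for all $S\ge0$.

**Lemma 7 (Positive matching).** *On every reference path, $w,q,\Delta>0$ and $F_u<0$ for $S>0$. Moreover, $w$ and $M$ have positive lower bounds on $[1,\infty)$.*

*Proof.* Fix $w_b>0$ with $\sigma(w_b)<\kappa$. By Lemma 4(d), $w$ increases whenever $0\le w\le w_b$. This proves the claims about $w$.

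For small $S>0$ we have $q>0$ and $|M|\le M_1$, so Lemma 4(f) makes $\Delta$ positive. The same lemma makes $q$ and $\Delta$ increase whenever they are positive and $M\le M_1$. Hence $M(S)\ge\min\{M(S'),M_1\}>0$ for $S\ge S'>0$, and neither factor can vanish. Lemma 4(b) now gives $F_u<0$, so $u$ increases from $u_0$. ∎

### C.2 Comparison with the discrete updates

**Lemma 8 (Finite comparison).** *Consider a sequence of runs satisfying the hypotheses of Theorem 1 with $\delta\to0$. Interpolate their summaries linearly in $S$. In case (a), they converge in probability to the reference path, uniformly on bounded intervals. In case (b), a subsequence converges uniformly on bounded intervals to a reference path.*

*Proof.* Fix a horizon. Stop each run when it leaves a ball whose radius exceeds the above bound on $\|\theta(S)\|$ by one. On this ball, all single-example gradients are bounded and Lipschitz, uniformly in $d$. Each step has norm $O(\eta_t)$, using Lemma 6(b) for zero stabilizers.

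Put $g_t=\nabla F(\theta_t)$ and $\xi_t=G_t-g_t$, with $\xi_t=0$ after stopping. Let $\bar\xi_t=\sum_k\gamma^{(1)}_{t,k}\xi_{t-k}$. Then

$$
\|G_{t-k}-g_t\|\le\|\xi_{t-k}\|+Ck\delta,\qquad \bar G_t=g_t+\bar\xi_t+O(\delta).
$$

For Adam, $\mathbb E\|\xi_t\|^2\le C\delta$. Thus $\|\bar G_t-g_t\|$ and $\max_i\bigl|\sqrt{\bar V_{t,i}}-|g_{t,i}|\bigr|$ are $O(\sqrt\delta)$ in $L^2$. For full batches they are $O(\delta)$.

Each column of a table gradient is a bounded matrix times the same column of $W$. The running maximum of the table entries therefore grows by at most a factor $1+C\eta_t$ per step, and it stays $O(\delta)$. The table entries of $\sqrt{\bar V_t}$ are then also $O(\delta)$. It follows that Adam's table velocity is $-\lambda_W\nabla_WF$, and its positive-stabilizer scalar velocities are (8), up to errors $O(\sqrt\delta)$ in $L^2$.

For SGD, let $\Lambda$ be the diagonal matrix of effective multipliers. The noise contributes $-\sum_t\eta_tD\mathsf y(\theta_t)\Lambda\bar\xi_t$ to the summary. In the term of lag $k$, replace $D\mathsf y(\theta_t)$ by $D\mathsf y(\theta_{t-k})$. The total cost is $O(\delta)$. For each $k$, the resulting sum is a martingale whose maximum has $L^2$ norm $O(\beta_1^k\sqrt\delta)$ by Doob's inequality. These bounds are summable in $k$.

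In case (a), the stopped summary therefore solves the reference integral equation up to an error that vanishes uniformly in probability. Grönwall's inequality gives convergence and shows that stopping has vanishing probability.

In case (b), the stopped summaries are uniformly Lipschitz, so a subsequence converges. Its limit solves the Gram equation and hence (7). Near any time at which $F_i\ne0$, the moment estimates show that a zero-stabilizer velocity converges to $-\alpha_i\operatorname{sign}F_i$. The limit is thus a reference path up to stopping, and the bound on reference paths excludes stopping. A diagonal argument over horizons completes the proof. ∎

## D Proof of Theorem 1(a)

We first determine the limit of the reference path. We then show that this behavior is stable without symmetry, and transfer it to the discrete updates. Put

$$
\chi=\frac{c_0\lambda_m(n-1)}{\lambda_W},\qquad
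\mathfrak a=4\sqrt{\frac{c_0\lambda_m\lambda_W}{n-1}},\qquad
c_h=\frac{4\lambda_x\Omega}{\lambda_w}.
$$

Then $\mathfrak a\Gamma e^{-C_*}=2(R+1)\lambda_x\Omega$.

### D.1 Global convergence of the reference path

**Proposition 9 (Arbitrary multipliers).** *Along the reference path, $m-\chi A$ is bounded and*

$$
\rho M^2\to0,\qquad \frac{e^w}{S}\to\lambda_w,\qquad\frac{e^{2h}}{w^2}\to c_h,\qquad
M-(R+1)h-\tfrac32\log M\to C_*.
$$

*Proof.* We work on $S\ge1$, where $M,w\ge c$. Let $\psi(z)=z$ for SGD and $\psi(z)=\min\{z,1\}$ for Adam. Each scalar has speed comparable to $\psi(|F_i|)$. Equations (8) and (9) give

$$
|\dot\theta_i+\lambda_iF_i|=\nu_i|F_i\dot\theta_i|\le\nu_i(-\dot\Phi). \tag{10}
$$

We use two facts repeatedly.

(i) If a scalar is bounded and eventually monotone, then $\int^\infty|F_i|\,dS<\infty$. This follows from (10).

(ii) If $T_{O,1}$ stays in a compact subset of $(0,\infty)$, then $\int^\infty U\,dS=\infty$. Indeed, Lemma 4(d) gives $\frac{d}{dS}w^2\le CU$. If $U$ were integrable, then $w$ would be bounded, which would force $U\ge U_{O,1}\ge c$.

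**1. Leakage vanishes.** Suppose the increasing scalar $u$ is bounded. Then $\Phi_\rho$ is integrable by (i), and $Y$ is integrable by Lemma 4(b). Since $\dot x\le CY$, the penalty $h$ is bounded above. Lemma 4(b) then makes $MU$ integrable. Since $|\dot m|+|\dot A|\le CMU$, the margin is bounded as well. This contradicts (ii). Hence $u\to\infty$ and $\rho\downarrow0$.

**2. Amplified leakage vanishes.** Suppose $\rho\le1/8$ and $M\ge L_1(1+h+\log(1/\rho))$ for a large constant $L_1$. In each overwrite row, the ratio of the non-stale part to the stale part is at most $Je^{-3M/4+(J+1)h}\le\rho/4$. Thus $\partial_M\log T_{O,j}\ge\rho/2$. Moreover,

$$
T_{C,\ell}\le Re^{-7M/8+Rh}\le e^{-2h}\le T_{O,1}\le3e^{M/8}.
$$

So $\varphi(T_{O,1})\ge ce^{-2h-M/8}$, and Lemma 4(c) gives $Z\le Ce^{-3M/4+(R+2)h}Y<\rho Y/2$. Therefore $\Phi_M>0$ and $M$ decreases. Writing $h^*$ for the running maximum of $h$, we obtain

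$$
M\le C\bigl(1+h^*+\log(1/\rho)\bigr). \tag{11}
$$

For large $u$, we have $\frac{d}{du}(u\rho)^{-1}\asymp1/\rho$ and $u\rho\to0$. Also $\dot u\ge cu\rho\,\psi(Y)$ and $\dot h\le C\psi(Y)$. Hence

$$
\frac{d}{dS}\frac1{u\rho}\ge cu\,\frac{dh^*}{dS}.
$$

Since $u\to\infty$, integration gives $u\rho h^*\to0$. By (11), $u\rho M\to0$. At late times, (5) therefore gives

$$
T_{O,1}\ge e^{-2h},\qquad T_{O,j}\le C(e^{-2h}+e^{-M-h}),\qquad T_{C,\ell}\asymp e^{-M+(\ell-1)h}. \tag{12}
$$

**3. Matching and recency diverge.** By Lemma 4(e), at late times $M$ cannot cross any fixed level downward. If $M\not\to\infty$, it is therefore bounded, and eventually $-\Phi_M\ge cU$. Then $q$ and $\Delta$ increase and are bounded. Fact (i) makes $U$ integrable, so $h$ is bounded above. This contradicts (ii).

Now fix a level for $h$. At late times below this level, the recall odds vanish while $T_{O,1}$ stays in a compact subset of $(0,\infty)$. Lemma 4(a,c) gives $Z=o(Y)$ and $-\Phi_h\ge U/2$. If $h\not\to\infty$, then $x$ is eventually increasing and bounded. Facts (i) and (ii) again conflict. Thus $M,h\to\infty$.

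**4. Every recall row is learned.** Suppose $\Theta=M-(R+1)h\le-L_2$ at a late time, where $L_2$ is a large constant.

If $M\ge Rh$, then (12) gives $T_{O,j}\le Ce^{-L_2}T_{C,R}$ and $T_{C,R}\le Ce^{-h}$. Lemma 4(c) yields $Y\le Ce^{-L_2}Z$.

If $M\le Rh$, choose $\ell\in\{2,\dots,R\}$ with $|M-(\ell-1)h|\le h$. Then $\varphi(T_{C,\ell})\ge ce^{-h}$, whereas all overwrite odds are $o(e^{-h})$. Hence $Y=o(Z)$.

In both cases, Lemma 4(a) shows that $h$ decreases and $M$ increases. Since $h\to\infty$, the path leaves $\{\Theta\le-L_2\}$, and it cannot return.

All odds are now $O(e^{-2h})$, so $-\Phi_w\asymp\Phi\ge ce^{-w}$. It follows that $w\to\infty$ and $U\to0$. Therefore $F_w,F_x\to0$ and $|F_u|\le Cu\rho MU\to0$. Since eventually $M\ge h$, we can strengthen the estimate in step 2 to

$$
\frac{d}{dS}\frac1\rho\ge cu^2MY\ge cu^2\frac{d}{dS}(h^*)^2.
$$

Thus $\rho(h^*)^2\to0$, and (11) gives $\rho M^2\to0$.

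**5. The gain and the tables stay balanced.** The quantity $m-\chi A$ is conserved when $\nu_m=0$. In general, (10) bounds the magnitude of its derivative by $Cq(-\dot\Phi)$. Integration by parts from a late time gives

$$
\int q(-\dot\Phi)\,dS\le C+\int|\dot q|\Phi\,dS\le C+\int(\dot q^2+\Phi^2)\,dS<\infty.
$$

The last step uses (9), which bounds both $\dot q^2$ and $\Phi^2\asymp\Phi_w^2$ by $C(-\dot\Phi)$. So $m-\chi A$ is bounded. Together with $A^2-\Delta^2=s_0^2$, this gives $m\sim\sqrt{\chi M}$ and $A\sim\Delta\sim\sqrt{M/\chi}$.

By step 4, $|\Phi_M|\le C(\rho+e^{-cM})$. Hence $|F_q|\asymp M^{3/4}|\Phi_M|\to0$. All denominators in (8) now tend to one, and

$$
\dot M=(\mathfrak a+o(1))M^{3/2}(-\Phi_M),\quad
\dot h=(\lambda_x+o(1))(-\Phi_h),\quad
\dot w=(\lambda_w+o(1))(-\Phi_w). \tag{13}
$$

**6. Recency outgrows the decoder.** Put $b_0=e^{-L_2}/(2R+2)$ and $\tilde h=h-b_0e^{-\Theta}$. Then $\tilde h=h+O(1)$ and

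$$
\dot{\tilde h}=\bigl(1-(R+1)b_0e^{-\Theta}\bigr)\dot h+b_0e^{-\Theta}\dot M,
$$

where the coefficient of $\dot h$ lies in $[1/2,1]$.

If $Z\le Y/(2R)$, then $\dot h\ge cU$ and $\dot M\ge-CM^{3/2}\rho Y=-o(U)$. If $Z>Y/(2R)$, then $\Theta$ is bounded above by (12) and Lemma 4(c). In that case $\dot M\ge cM^{3/2}U$ and $|\dot h|\le CU$. Thus $\dot{\tilde h}\ge cU$ in both cases. Lemma 4(d) yields

$$
\frac{d}{dS}w^2\le Ce^{2h}U\le C\frac{d}{dS}e^{2\tilde h}.
$$

Hence $w\le Ce^h$ and $we^{-2h}\to0$.

**7. Limits.** Lemma 5 now applies. For $f=\Theta-\frac32\log M-C_*$, equation (13) becomes

$$
\dot f=2(R+1)\lambda_x\Omega\,\mathcal K\bigl[(1+o(1))e^{-f}-1+o(1)\bigr].
$$

Since $\dot h\le C\mathcal K$ and $h\to\infty$, the integral of $\mathcal K$ diverges. Therefore $f\to0$ and $\Theta\to\infty$. Lemma 5 and (13) then give $d(e^w)/dS\to\lambda_w$ and $d(e^{2h})/d(w^2)\to c_h$, which prove the remaining limits. ∎

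### D.2 A stable region without symmetry

For a general parameter vector and a time $S$, define

$$
\begin{gathered}
\bar M=(R+1)h+\tfrac32\log((R+1)h)+C_*,\qquad f_{ab}=M_{ab}-\bar M,\\
z_w=w-\log(\lambda_wS),\qquad z_h=2h-\log(c_hw^2),\qquad
\mathcal V=\sum_{a\ne b}\bigl(e^{-f_{ab}}-1+f_{ab}\bigr).
\end{gathered}
$$

With $E=Q^\top Q-K^\top\mathsf PK$, put

$$
\mathcal N=\max\{|z_w|,|z_h|,\mathcal V,\rho h^2\},\qquad
\mathcal I=\|E\|+\Bigl|m-\frac{\chi}{n-1}\|Q\|^2\Bigr|.
$$

By (6), the flow $\dot\theta=-\Lambda\nabla F$ conserves both quantities inside $\mathcal I$. Both $\mathcal N$ and $\mathcal I$ are continuous functions of $S$ and the summary, because

$$
\|E\|^2=\|QQ^\top\|^2+\|\mathsf PKK^\top\mathsf P\|^2-2\|QK^\top\mathsf P\|^2.
$$

On the reference path, $\|E\|^2=(2n-1)s_0^2$. Proposition 9 thus gives $\mathcal N\to0$ and $\mathcal I\le L_0$ along that path, for some constant $L_0$. Define the region

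$$
\mathcal T(S)=\{\theta:\ \mathcal N\le3,\ \mathcal I\le L_0+4\}.
$$

The following asymptotic estimates hold as $S\to\infty$, uniformly over $\mathcal T(S)$ and the width.

Under the flow $\dot\theta=-\Lambda\nabla F$, the vector of margins has velocity $\mathcal A\,(-\Phi_M(M_{ab}))_{ab}$, where

$$
\mathcal A_{ab,a'b'}=N^{-1}\langle\nabla M_{ab},\Lambda\nabla M_{a'b'}\rangle.
$$

**Lemma 10 (Limiting geometry).** *In $\mathcal T(S)$, we have $\|Q\|\asymp\|\mathsf PK\|\asymp|q|\asymp h^{1/4}$ and $\mathcal A=\mathfrak a\bar M^{3/2}(\mathcal A_0+o(1))$. Here $\mathcal A_0$ is a fixed positive definite matrix with $\mathcal A_0\mathbf 1=\mathbf 1$.*

*Proof.* Put $H=QK^\top\mathsf P$, $\mathsf Q=QQ^\top$, and $\mathsf K=\mathsf PKK^\top\mathsf P$. The rows of $H$ sum to zero, and $m(H_{aa}-H_{ab})=\bar M+O(1)$. Hence $mH=\bar M\mathsf P+O(1)$.

The bound on $\mathcal I$ gives $\|\mathsf K\|_{\rm op}=\|\mathsf Q\|_{\rm op}+O(1)$ and $m=\chi\operatorname{tr}\mathsf Q/(n-1)+O(1)$. Since $\bar M\to\infty$, these relations force $\|\mathsf Q\|\to\infty$. Moreover,

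$$
\mathsf Q^2=HH^\top+QEQ^\top,\qquad\mathsf K^2=H^\top H-\mathsf PKEK^\top\mathsf P,
$$

and both terms containing $E$ are $O(\|\mathsf Q\|)$. With $\bar\Delta=\bar M/m$, it follows that $\|\mathsf Q\|_{\rm op}\sim\bar\Delta$. By continuity of the positive semidefinite square root, $H/\bar\Delta$, $\mathsf Q/\bar\Delta$, and $\mathsf K/\bar\Delta$ all tend to $\mathsf P$. Thus $m\sim\chi\bar\Delta\sim\sqrt{\chi\bar M}$, which gives the norm estimates.

Differentiating $\sum z_{ab}M_{ab}=m\langle\mathcal C_z,H\rangle$ gives

$$
Nz^\top\mathcal Az=\lambda_Wm^2\bigl(\|\mathcal C_zK\|^2+\|\mathcal C_z^\top Q\|^2\bigr)+2c_0\lambda_mm\langle\mathcal C_z,H\rangle^2.
$$

After division by $\bar M^{3/2}$, this converges to

$$
\lambda_W\sqrt\chi\Bigl(\|\mathcal C_z\|^2+\|\mathsf P\mathcal C_z\|^2+\frac2{n-1}(\operatorname{tr}\mathcal C_z)^2\Bigr).
$$

This form is positive definite because $\|\mathcal C_z\|\ge\|z\|$. It is invariant under key permutations, which act transitively on ordered pairs, so $\mathbf 1$ is an eigenvector. Substituting $\mathcal C_{\mathbf 1}=n\mathsf P$ shows that the corresponding eigenvalue of $\lim\mathcal A/\bar M^{3/2}$ is $4\lambda_W\sqrt\chi/(n-1)=\mathfrak a$. ∎

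**Lemma 11 (Stability).** *Let $S'$ be sufficiently large. Let $\vartheta$ be a continuous, piecewise $C^1$ path on an interval starting at $S'$, with*

$$
\|\dot\vartheta+\Lambda\nabla F(\vartheta)\|\le S^{-1.1}.
$$

*If $\mathcal N\le2$ and $\mathcal I\le L_0+2$ initially, then $\mathcal N\le2$ and $\mathcal I\le L_0+3$ throughout. If the interval is unbounded, then $z_w,z_h,f\to0$.*

*Proof.* Work up to the first exit from $\mathcal T(S)$. By Lemma 10, the perturbation changes the derivatives of $M_{ab},h,w,\rho$, and of the two conserved quantities, by $O(S^{-1.05})$. The total change of $\mathcal I$ is therefore less than one for large $S'$. Since $\mathcal K\asymp1/(S\log S)$ and $h\sim\log\log S$, these perturbations are $o(\mathcal Kh^{-3})$.

Lemma 5 applies to every key pair, with

$$
e^{-\Theta}=(1+o(1))\bar M^{-3/2}e^{-f_{ab}-C_*},\qquad \rho\bar M^{3/2}\to0.
$$

It gives $\dot w=(\lambda_w+o(1))e^{-w}$ and $\dot h=(2\lambda_x\Omega+o(1))\mathcal K$. Combining it with Lemma 10 yields

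$$
\begin{gathered}
\dot z_w=\frac{e^{-z_w}-1+o(1)}S,\qquad
\dot z_h=\frac{2\lambda_we^{-w}}w\bigl(e^{-z_h}-1+o(1)\bigr),\\
\dot f=2(R+1)\lambda_x\Omega\,\mathcal K\bigl[\mathcal A_0(e^{-f}-\mathbf 1)+o(1)\bigr].
\end{gathered}
$$

Since $\nabla\mathcal V=\mathbf 1-e^{-f}$, we obtain $\dot{\mathcal V}\le-c\mathcal K(\|e^{-f}-\mathbf 1\|^2-o(1))$.

Finally, when $2\le\rho h^2\le3$, the bound $F_\rho\ge ch\mathcal K$ gives

$$
\frac d{dS}(\rho h^2)\le-cu^2\rho^2h^3\mathcal K+C\rho h\mathcal K\le(C-cu^2)\frac{\mathcal K}h<0,
$$

because $\rho\to0$ forces $u^2\to\infty$.

Each of the four quantities in $\mathcal N$ thus decreases whenever it lies in $[2,3]$. This proves invariance. The prefactors $1/S$, $e^{-w}/w$, and $\mathcal K$ have divergent integrals, so the displayed equations give $z_w,z_h,\mathcal V\to0$. ∎

### D.3 Sampling, momentum, and adaptive denominators

*Proof of Theorem 1(a).* Fix a large $S^\circ$ beyond which the reference path has $\mathcal N\le1/2$. Call $\theta_t$ *admissible* in either of two cases:

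- $S_t<S^\circ$, and $\|\theta_t\|$ exceeds the largest reference norm on $[0,S^\circ]$ by at most one;
- $S_t\ge S^\circ$ and $\theta_t\in\mathcal T(S_t)$.

Let $\tau$ be the first inadmissible index.

**1. A deterministic gradient bound.** For $t<\tau$, consider the ball of radius $2\varsigma_t^{-1/4}$ about $\theta_t$. On this ball, every single-example gradient is bounded by $C\varsigma_t^{-0.9}$ and is Lipschitz with the same constant. For $S_t<S^\circ$, this follows from boundedness.

For $S_t\ge S^\circ$, note that the loss depends on $K$ only through $\mathsf PK$, and that $\rho$ has bounded derivatives in $u$. By Lemma 10, the quantities $M_{ab},h,w,\mathcal N,\mathcal I$ vary by $o(1)$ on the ball. All odds there are $o(1)$, so $ws(T)=(1+o(1))\log S_t$. The first two derivatives of $ws(T)$ are bounded by powers of $\log S_t$, which proves the claim.

Lemma 6(a) now bounds $\bar G_t$ and $\sqrt{\bar V_t}$ by $C\varsigma_t^{-0.9}$. Each step has norm at most $C\eta_t\varsigma_t^{-0.9}$, so for small $\delta$ it stays in the ball. Consequently,

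$$
\|g_t-g_{t-k}\|\le C(1+k)^3\varsigma_t^{-1.8}.
$$

Define $\xi_t,\bar\xi_t$ as in Lemma 8, with $\xi_t=0$ for $t\ge\tau$. Expanding Adam's denominator shows that both optimizers satisfy

$$
\theta_{t+1}-\theta_t=-\eta_t\Lambda(g_t+\bar\xi_t)+O(\eta_t\varsigma_t^{-1.8}),\qquad t<\tau. \tag{14}
$$

**2. The noise has a small tail.** For fixed $k$, the partial sums of $\sum_{t\ge k}\eta_t\varsigma_t^{1/4}\gamma^{(1)}_{t,k}\Lambda\xi_{t-k}$ form a martingale. Its second moments are at most

$$
C\delta\,\beta_1^{2k}(1+k)^2\sum_t\eta_t\varsigma_t^{-1.3}\le C\delta\,\beta_1^{2k}(1+k)^2.
$$

Apply Doob's inequality and sum the $L^2$ norms over $k$. With probability at least $1-C\delta$, every partial sum of $\sum_t\eta_t\varsigma_t^{1/4}\Lambda\bar\xi_t$ has norm at most $1/2$. On this event, Abel summation shows that $\Xi_t=\sum_{s\ge t}\eta_s\Lambda\bar\xi_s$ converges and that $\|\Xi_t\|\le\varsigma_t^{-1/4}$.

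Put $\vartheta(S_t)=\theta_t-\Xi_t$ and interpolate linearly. This removes the noise term from (14). For $t<\tau$, the segment from $\vartheta(S_t)$ to $\vartheta(S_{t+1})$ lies in the ball of step 1. Therefore

$$
\|\dot\vartheta+\Lambda\nabla F(\vartheta)\|\le C(1+S)^{-1.15},\qquad S<S_\tau. \tag{15}
$$

**3. Entrance and continuation.** Choose $S'\ge S^\circ$ so large that Lemma 11 applies from any time after $S'$ and that (15) is at most $S^{-1.1}$ there. Require also that $\mathcal N$ and $\mathcal I$ vary by less than one on the balls of step 1 after $S'$. None of these conditions depends on $\delta$.

Let $t'$ be the first index with $S_{t'}\ge S'$. By Lemma 8, with probability tending to one as $\delta\to0$, we have $\tau>t'$ and the iterate $\theta_{t'}$ has $\mathcal N\le1$ and $\mathcal I\le L_0+1$. Choose $\delta$ so that this event and the event of step 2 hold together with probability at least $1-\zeta$.

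On this event, Lemma 11 applies to $\vartheta$. If $\tau$ were finite, then $\vartheta(S_\tau)$ would have $\mathcal N\le2$ and $\mathcal I\le L_0+3$. The nearby iterate $\theta_\tau$ would then be admissible, a contradiction.

Thus $\tau=\infty$, and the limits in Lemma 11 pass from $\vartheta(S_t)$ to $\theta_t$. They give (2) and $h_t=\log\log S_t+O(1)$. Lemma 10 gives divergence of the table norms. Finally, $\rho M_+=O(1/h)\to0$. Proposition 3(a) with $r=R+2$ and Proposition 3(c) with $r=R+3$ prove (3). ∎

## E Proof of Theorem 1(b)

Suppose no value of $\delta$ works, and choose failing runs with $\delta\to0$. By Lemma 8, a subsequence converges to a reference path. We show that every sufficiently late run in this subsequence satisfies the conclusion, which is a contradiction. Constants in this appendix may depend on that reference path.

By Lemma 6(b), all scalars are $O(1+S)$, both on the path and in the runs. We also use a direct consequence of (5): for $M\ge0$, $w>0$, and $\rho\le1/4$,

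$$
|\Phi_M|\le Cw\bigl(\rho+e^{-M/2+Rh}\bigr). \tag{16}
$$

### E.1 Acquisition under arbitrary multipliers

**Lemma 12 (Quadratic reference margin).** *On the reference path, $u=u_0+\alpha_gS$, the gap $\Delta$ converges to a finite positive limit, and $\liminf q/S>0$.*

*Proof.* Lemma 7 gives the formula for $u$, so $\rho\le Ce^{-2\alpha_g^2S^2}$. Since $-\Phi_M\ge-\rho Y\ge-\rho w$, equation (7) gives, for large $S$,

$$
\frac d{dS}\operatorname{arsinh}\frac{\Delta}{s_0}=-\frac{2\lambda_W}{n-1}m\Phi_M\ge-e^{-cS^2}. \tag{17}
$$

Lemma 7 also gives $\Delta=M/m\ge cS^{-2}$. Integrating (17) from a sufficiently late time therefore bounds $\Delta$ away from zero.

At late times with $M\le\alpha_g^2S^2$, Lemma 4(e) gives $\dot q=\alpha_m$ and $\dot\Delta>0$. So $\sqrt M$ increases at a rate bounded below whenever $\sqrt M\le\alpha_gS$. It follows that eventually $M\ge cS^2$. By (16), the derivative in (17) is now absolutely integrable. Thus $\Delta$ converges, and $q^2=M/(c_0\Delta)\ge cS^2$. ∎

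### E.2 The infinite tail

Choose $L_0$ so that $\|W\|\le L_0-2$ along the reference path. Choose $c_1>0$ so that this path eventually has $\Delta\ge3c_1$, $q\ge2c_1S$, and $w\ge2c_1$. Decrease $c_1$ until also

$$
2c_1\le\min\{w_b,\alpha_m\},\qquad8c_0c_1^2L_0^2\le\alpha_g^2/4. \tag{18}
$$

Consider the region

$$
\|W\|\le L_0,\qquad\min_{a\ne b}\Delta_{ab}\ge c_1,\qquad q\ge c_1S,\qquad u\ge\alpha_gS/2,\qquad w\ge c_1. \tag{19}
$$

For large $S$ in this region, $\rho$, $\rho M_+$, and all non-stale terms in (5) are at most $e^{-cS^2}$. All odds are bounded.

For $i\in\{q,u,x\}$, expand $-F_i$ by the chain rule into one term for each key pair, row type, and exponential in (5). Each term has a fixed sign in the region. Let $\mathcal B_i^+$ be the sum of the positive terms and $\mathcal B_i^-$ the total magnitude of the negative terms. Put $\mathcal B_i=\mathcal B_i^++\mathcal B_i^-$. For the decoder, let $\mathcal B_w\le1$ be the population average of $\sigma(-ws(T))$, with $T=0$ for calibration. Then $|F_i|\le\mathcal B_i$ for all four scalars.

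The derivative of each row loss in its odds lies between $e^{-CS}$ and $e^{CS}$, and $\log\rho=-2u^2+O(1)$. The negative terms for $q$ are exactly the stale terms, and those for $x$ are exactly the recall terms. Hence

$$
\mathcal B_u^-=0,\qquad\frac{\mathcal B_x^-}{\mathcal B_x^+}\le e^{-cS^2},\qquad
\log\frac{\mathcal B_q^+}{\mathcal B_q^-}=2u^2-M_-+O(S). \tag{20}
$$

If $q\le2c_1S$, then (18) gives $2u^2-M_-\ge\alpha_g^2S^2/4$. Fix $S^\circ\ge1$ so large that all the preceding late-time statements hold beyond it, and that $q\le2c_1S$ implies $\mathcal B_q^+\ge2\mathcal B_q^-$ there.

**Lemma 13 (Continuation).** *Every sufficiently late run in the subsequence satisfies (19) whenever $S_t\ge S^\circ$. Its tables converge, and for each scalar,*

$$
\bar G_{t,i}=F_i+o(\mathcal B_i),\qquad\bar V_{t,i}=F_i^2+o(\mathcal B_i^2)\qquad(t\to\infty). \tag{21}
$$

*Proof.* Let $t_0$ be the first index with $S_{t_0}\ge S^\circ$. Let $\tau$ be the first index from $t_0$ onward that violates (19). The runs are uniformly bounded before $t_0$. Together with (16), this gives $\|\nabla_WF(\theta_t)\|\le C\varsigma_t^{-2}$ for all $t<\tau$. By Lemma 6(a),

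$$
\|W_{t+1}-W_t\|\le C\eta_t\varsigma_t^{-2},\qquad t<\tau. \tag{22}
$$

Consider two consecutive iterates in the region. The scalars, the gaps, and $\rho M_{ab}$ change by $O(\eta_t)$. The margins and $\log\rho$ change by $O(\eta_t\varsigma_t)$. Each odds changes by $O(\eta_t)$, because its non-stale terms are at most $e^{-cS_t^2}$. Thus $ws(T)$ changes by $O(\eta_t\varsigma_t)$.

It follows that every term of every $\mathcal B_i$ has relative change $O(\eta_t\varsigma_t)$. Lemma 6(c) therefore applies to each scalar with $\varepsilon_t=C\eta_t\varsigma_t$. At $t_0$, the scales $\mathcal B_i$ are bounded below, and the proof of Lemma 8 gives $e_{t_0}=O(\delta)$. So $e_t=O(\delta)$ for $t_0\le t<\tau$.

By (22), the total table movement between a time $S'\ge S^\circ$ and $S_\tau$ is at most $C/S'$. Fix $S'$ so large that this movement changes $\|W\|$ by less than one and every gap by less than $c_1$. By convergence to the reference path, late runs have $S_\tau>S'+1$. They also have $\|W\|\le L_0-1$ and all gaps at least $2c_1$ at their first index after $S'$. The table conditions in (19) therefore cannot fail at $\tau$.

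For small $\delta$, the bound $e_t=O(\delta)$ has three consequences before $\tau$:

- $u$ increases by at least $\alpha_g\eta_t/2$ at every step;
- $q$ increases by at least $\alpha_m\eta_t/2\ge c_1\eta_t$ whenever $q\le2c_1S_t$;
- $w$ increases whenever $w\le2c_1$, by Lemma 4(d).

If $q>2c_1S_t$ or $w>2c_1$, one step of size $O(\delta)$ cannot violate the corresponding bound in (19). No condition can fail at $\tau$, so $\tau=\infty$. Equation (22) gives convergence of the tables, and Lemma 6(c) gives (21). ∎

### E.3 Scalar speeds and the retrieval threshold

Fix a run covered by Lemma 13, and let $\Delta_\infty\ge c_1$ be its smallest limiting gap. By the *velocity* of a scalar we mean its increment divided by $\eta_t$.

**1. Matching and binding.** Equations (20) and (21) give $u_t/S_t\to\alpha_g$. Put $\bar q=\alpha_g\sqrt{2/(c_0\Delta_\infty)}$. Then

$$
\log(\mathcal B_q^+/\mathcal B_q^-)=S_t^2\bigl[c_0\Delta_\infty\bigl(\bar q^2-(q_t/S_t)^2\bigr)+o(1)\bigr].
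$$

Fix $\varepsilon>0$. The velocity of $q$ is $\alpha_m+o(1)$ when $q_t/S_t\le\bar q-\varepsilon$, and it is $-\alpha_m+o(1)$ when $q_t/S_t\ge\bar q+\varepsilon$. Since the steps vanish, $\limsup q_t/S_t\le\bar q$.

If $\alpha_m\ge\bar q$, the same velocity bounds give $q_t/S_t\to\bar q$. Suppose instead that $\alpha_m<\bar q$ and the ratio does not tend to $\bar q$. Then at arbitrarily late times it lies below some fixed level in $(\alpha_m,\bar q)$. It subsequently stays below that level and tends to $\alpha_m$. In every case,

$$
M_{-,t}/S_t^2\longrightarrow\mu\in[c_0c_1^3,\,2\alpha_g^2].
$$

Late runs in the subsequence have $\delta\le c_0c_1^3$, as required.

**2. Recency and the decoder diverge.** By (20) and (21), the velocity of $x$ is

$$
(1+o(1))\frac{\alpha_x\mathcal B_x^+}{\mathcal B_x^++\epsilon_x}.
$$

If $\epsilon_x=0$, this gives $h_t\sim\alpha_xS_t$.

Suppose $\epsilon_x,\epsilon_w>0$, and put $\sigma_*=\sigma(-ws(e^{-2h}+e^{-3h}))$. Up to errors $e^{-cS^2}$, the largest odds is $T_{O,1}=e^{-2h}+e^{-3h}$. Since $x$ is eventually increasing and $h,w=O(S)$,

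$$
\mathcal B_w\asymp\sigma_*,\qquad\mathcal B_x^+\asymp we^{-2h}\sigma_*. \tag{23}
$$

If $h$ were bounded, the velocity of $x$ would be at least $c\sigma_*$, so $\sum_t\eta_t\sigma_*<\infty$. The velocity of $w$ has magnitude at most $C\sigma_*$, so $w$ would be bounded. Then $\sigma_*\ge c$, which contradicts $S_t\to\infty$.

Thus $h\to\infty$ in both cases, and all odds vanish. Now $-F_w\sim\mathcal B_w\ge\kappa\sigma(-w)$, and the velocity of $w$ is $(1+o(1))\alpha_w\mathcal B_w/(\mathcal B_w+\epsilon_w)$. Hence $w\to\infty$.

**3. Positive stabilizers slow recency.** Let $\epsilon_x,\epsilon_w>0$. Both scales in (23) now vanish, so the velocities of $h$ and $w$ are comparable to $we^{-2h}\sigma_*$ and $\sigma_*$, respectively. Therefore

$$
e^{2h_{t+1}}-e^{2h_t}\asymp w_{t+1}^2-w_t^2,
$$

and summation gives $e^{2h_t}\asymp w_t^2$. In particular, $we^{-2h}\to0$ and $\sigma_*\asymp e^{-w}$. Hence $e^{w_{t+1}}-e^{w_t}\asymp\eta_t$. We conclude that

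$$
w_t=\log S_t+O(1),\qquad h_t=\log\log S_t+O(1).
$$

In both cases, $M_{-,t}/h_t\sim r_t$ for the value $r_t$ in (4). We also have $\rho M_+\to0$ and $h,w\to\infty$. Proposition 3(a,b) gives the two claimed limits of the test error. This contradicts the choice of failing runs and proves Theorem 1(b). ∎
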